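# FINITE SAMPLE PERFORMANCE OF LEAST SQUARES IN SUB-GAUSSIAN NOISE: A COUNTEREXAMPLE AND A SHORT PROOF OF THE CORRECTED BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of Krikheli and Leshem (2016) gives a number of samples beyond which the $L^\infty$ error of least squares is claimed to exceed $r$ with probability less than $\varepsilon$. We show that the theorem is false as stated, already for the mean of sixteen Gaussian samples. For independent sub-Gaussian noise with parameter $R$ and a fixed $N\times p$ mixing matrix with $\lambda_{min}(\mathbf A^T\mathbf A)\ge\mu_1N>0$, a correct sufficient condition is $N>\frac{2R^2}{\mu_1r^2}\log\frac{2p}{\varepsilon}$. We prove this in a few lines by a standard argument, and show that it is asymptotically optimal as $\varepsilon\to0$. We also determine, apart from one boundary case, the values of $\varepsilon$ for which the published statement holds when $r$ is small.

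***Index Terms*—** Least squares; sub-Gaussian noise; finite sample; confidence bounds; counterexample

## 1. INTRODUCTION

A user of least squares often needs to know how many samples make every coordinate of the estimate accurate with high probability. Krikheli and Leshem [1, Theorem 3.1] proposed an explicit answer for sub-Gaussian noise. With the other parameters fixed, their threshold grows like $\sqrt{\log(1/\varepsilon)}$ in the outage probability $\varepsilon$. Their argument squares a weighted sum of the noise and estimates the diagonal and off-diagonal terms separately. They later treated random mixing matrices by the same method [2]. For martingale difference noise they used a linear Chernoff bound, and stated a threshold of order $\log(1/\varepsilon)$ [3].

There is a more direct route in the statistics literature. Each coordinate of the error is itself a weighted sum of the noise, so the usual sub-Gaussian tail bound [4, Theorem 1.6 and Corollary 1.7] applies to it. Wainwright combines this observation with a union bound in his analysis of the Lasso [5], and the bound in a single direction appears in [6, Chapter 20]. General lower bounds that track the confidence level are developed in [7, 8].

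This paper set out to give a simpler proof of [1, Theorem 3.1] at full strength. **No such proof exists, because the theorem is false.** We give a counterexample, prove a corrected theorem under the same assumptions, and recover the published statement in a range where it is true. The proof of the corrected bound is much shorter than the argument in [1]. It is, however, the argument of [4–6], and we do not claim that it is new or simpler than theirs. Our contribution is the refutation and the analysis of when the published threshold holds, of which we know no earlier account.

Section 2 fixes the model and recalls the published threshold. Section 3 contains the corrected theorem and the counterexample, with proofs that rely on no cited result. Section 4 treats random mixing matrices, Section 5 examines tightness, and Section 6 concludes.

## 2. PROBLEM FORMULATION

We observe
$$\mathbf X=\mathbf A\theta_0+\mathbf V, \tag{1}$$
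where $\theta_0\in\mathbb R^p$ is unknown, $\mathbf V=(v_1,\dots,v_N)^T$ is the noise, and $\mathbf A=(a_{ni})\in\mathbb R^{N\times p}$ has rows $\mathbf a_n^T$. The matrix is deterministic unless stated otherwise. The least squares estimator is $\hat\theta^N=(\mathbf A^T\mathbf A)^{-1}\mathbf A^T\mathbf X$. Given $r>0$ and $0<\varepsilon<1$, the goal is
$$P\left(\|\hat\theta^N-\theta_0\|_\infty>r\right)<\varepsilon. \tag{2}$$

The assumptions of [1] are as follows, with positive constants $\alpha,\mu_1,\mu_2,R$.

**A1:** $E(v_n)=0$ for all $n$.

**A2:** $\mathbf A^T\mathbf A$ is invertible.

**A3:** $|a_{ni}|\le\alpha$ for all $n,i$.

**A4:** $\mu_1N\le\lambda_{min}(\mathbf A^T\mathbf A)\le\mu_2N$.

**A5:** The $v_n$ are independent, and $E(e^{tv_n})\le e^{t^2R^2/2}$ for all $t\in\mathbb R$.

Under A3 the diagonal entries of $\mathbf A^T\mathbf A$ are at most $\alpha^2N$. We therefore assume $\mu_1\le\min\{\alpha^2,\mu_2\}$, since otherwise no model exists.

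**Definition 2.1.** Fix $p,\alpha,\mu_1,\mu_2,R,r,\varepsilon$.

1. The left side of (2) is the *outage probability*.
2. A threshold $M\ge0$ is *valid* if (2) holds for every $N>M$ and every model with $N$ samples satisfying A1–A5.
3. We abbreviate
$$L=\log\frac{2p}{\varepsilon},\qquad n_0=\frac{2R^2}{\mu_1r^2},\qquad \kappa=\frac{\alpha^2}{\mu_1}.$$

Theorem 3.1 of [1] asserts that $N_{KL}=\max\{N_1,N_2,N_3\}$ is always valid. With $c=\alpha^2R^2$, its terms are
$$N_1=\frac{c}{\mu_1^2r^2},\qquad
N_2=\inf_{0<s<\frac1{2c}}\frac{2\beta(s)+\mu_2r\sqrt{2sL}}{\mu_1^2r^2s},\qquad
N_3=\inf_{0<s<\frac1c}\sqrt{\frac{L}{\mu_1^2r^2/2-\gamma(s)}}, \tag{3}$$
$$\beta(s)=cs+\frac{c^2s^2}{1-2cs},\qquad \gamma(s)=\frac{c^2s^2}{2}+\frac{c^4s^4}{4(1-c^2s^2)}.$$

In [1] the last expression in (3) is given as an upper bound for $N_3$. We take equality, which is the reading most favorable to the theorem, and restrict the infimum to positive denominators. Since $\gamma>0$ and $\gamma(s)\to0$ as $s\to0$, we have $N_3=\sqrt{2L}/(\mu_1r)$.

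The formula for $N_3$ appears to have lost a factor $s$, which is present in the corresponding formula of [2]. To show that this misprint is not the source of the problem, we also consider
$$\tilde N_{KL}=\max\{N_1,N_2,\tilde N_3\},\qquad
\tilde N_3=\inf_{0<s<\frac1c}\sqrt{\frac{L}{s\mu_1^2r^2/2-\gamma(s)}}, \tag{4}$$
again over positive denominators.

## 3. MAIN RESULT

The following theorem gives the corrected sample size and compares it with the published one.

**Theorem 3.1. (Main theorem)** *Consider the model (1) under A1–A5, with $r>0$ and $0<\varepsilon<1$.*

*(a) The threshold*
$$N_*=n_0L=\frac{2R^2}{\mu_1r^2}\log\frac{2p}{\varepsilon} \tag{5}$$
*is always valid.*

*(b) The published threshold $N_{KL}$ is valid whenever $N_{KL}\ge N_*$. In particular, it is valid for every $r$ if $L\le\kappa$.*

*(c) There are parameters for which neither $N_{KL}$ nor $\tilde N_{KL}$ is valid, even with $p=1$ and i.i.d. Gaussian noise.*

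### 3.1. Discussion

Part (a) uses only A5 and the lower bound in A4. The constants $\alpha$ and $\mu_2$ play no role, and (5) requires no optimization.

Two steps of the argument in [1] fail. The decisive one is [1, eq. (29)], which factors an exponential moment over the $N(N-1)$ products $v_nv_l$ as if they were independent. This produces a tail of order $e^{-CN^2}$, and hence the square root of the logarithm. The tail of a Gaussian sample mean has an exponent that is only linear in $N$.

The other is [1, eq. (19)], which bounds a coordinate of the error by a multiple of the same coordinate of $\mathbf A^T\mathbf V$. Take $\mathbf A=\begin{pmatrix}1&1\\1&0\end{pmatrix}$ and let $v_1,v_2$ be independent uniform signs. The first coordinate of the error is $v_2$, which always has modulus one. The first coordinate of $\mathbf A^T\mathbf V$ is $v_1+v_2$, which vanishes with probability $1/2$.

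Working with the rows of $(\mathbf A^T\mathbf A)^{-1}\mathbf A^T$ avoids both steps. It also removes the need for inequalities on squares and products of sub-Gaussian variables.

### 3.2. Concentration of the least squares error

**Lemma 3.2.** *Assume A5 and $\lambda_{min}(\mathbf A^T\mathbf A)\ge\mu_1N>0$. Then, for every $r>0$,*
$$P\left(\|\hat\theta^N-\theta_0\|_\infty>r\right)\le2p\exp\left(-\frac{\mu_1Nr^2}{2R^2}\right). \tag{6}$$

*Proof.* Let $\mathbf B=(\mathbf A^T\mathbf A)^{-1}\mathbf A^T$, so that $\hat\theta^N-\theta_0=\mathbf B\mathbf V$ and $\mathbf B\mathbf B^T=(\mathbf A^T\mathbf A)^{-1}$. If $\mathbf b^T$ is a row of $\mathbf B$ or of $-\mathbf B$, then $\|\mathbf b\|_2^2$ is a diagonal entry of $(\mathbf A^T\mathbf A)^{-1}$, so it is at most $1/(\mu_1N)$. With $t=\mu_1Nr/R^2$, Markov's inequality and A5 give
$$P(\mathbf b^T\mathbf V>r)\le e^{-tr}\prod_{n=1}^NE\left(e^{tb_nv_n}\right)\le\exp\left(-tr+\frac{t^2R^2}{2\mu_1N}\right)=\exp\left(-\frac{\mu_1Nr^2}{2R^2}\right).$$
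Sum over the $2p$ choices of $\mathbf b$. □

### 3.3. Proof of the main theorem

(a) The right side of (6) equals $2pe^{-N/n_0}$, which is less than $\varepsilon$ when $N>n_0L$.

(b) Any number at least as large as a valid threshold is valid. Since $\beta(s)\ge cs$,
$$N_{KL}\ge N_2\ge\frac{2c}{\mu_1^2r^2}=\kappa n_0, \tag{7}$$
and this is at least $N_*$ when $L\le\kappa$.

(c) Let $Z$ be standard normal and put $q(x)=P(Z^2>2x)$ for $x>0$. The variable $Z^2/2$ has density $e^{-u}/\sqrt{\pi u}$. Jensen's inequality for the probability measure $e^{-u}du$ therefore gives
$$q(x)=e^{-x}\int_0^\infty\frac{e^{-u}\,du}{\sqrt{\pi(x+u)}}\ \ge\ \frac{e^{-x}}{\sqrt{\pi(x+1)}}. \tag{8}$$

Let $p=1$, let $\mathbf A$ be a column of ones, and let the $v_n$ be independent standard normal variables. Then A1–A5 hold with $\alpha=R=\mu_1=\mu_2=1$. Choose $r=1$ and $\varepsilon=2e^{-18}$, so that $L=18$. At $s=1/4$ we have $\beta(s)=3/8$ and $\gamma(s)=31/960$. Hence
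$$N_1=1,\qquad N_2\le4\left(\tfrac34+3\right)=15,\qquad N_3=6,\qquad \tilde N_3\le\sqrt{\frac{18\cdot960}{89}}<14.$$
Thus $N=16$ exceeds both $N_{KL}$ and $\tilde N_{KL}$. For this $N$ the error is the mean of the noise, which is distributed as $Z/4$. By (8), the outage probability is
$$q(8)\ge\frac{e^{-8}}{3\sqrt\pi}=\frac{e^{10}}{6\sqrt\pi}\,\varepsilon>2000\,\varepsilon,$$
so (2) fails. □

## 4. RANDOM MIXING MATRIX EXTENSION

Theorem 4.1 of [1] is deduced from the false threshold, so it also needs a replacement. We follow the plan used there: first control the smallest eigenvalue, then condition on the matrix. A singular $\mathbf A^T\mathbf A$ is counted as an outage.

**Theorem 4.1. (Random mixing matrix)** *Let $\mathbf V$ satisfy A5. Let $\mathbf A$ be independent of $\mathbf V$, have independent rows, and satisfy A3 almost surely. Suppose that $\lambda_{min}(E(\mathbf A^T\mathbf A))\ge\sigma N$ with $\sigma>0$. Then (2) holds whenever*
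$$N>\max\left\{\frac{4R^2}{\sigma r^2}\log\frac{4p}{\varepsilon},\ \frac{7p\alpha^2}{\sigma}\log\frac{2p}{\varepsilon}\right\}.$$

*Proof.* We use the matrix Chernoff inequality [9, Theorem 1.1, with $\delta=1/2$]. Let $\mathbf S$ be a finite sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $b$, and let $\nu=\lambda_{min}(E\mathbf S)$. The inequality states that
$$P\left(\lambda_{min}(\mathbf S)\le\nu/2\right)\le p\,(2/e)^{\nu/(2b)}.$$
Apply it to $\mathbf S=\sum_n\mathbf a_n\mathbf a_n^T$ with $b=p\alpha^2$. Since $(1-\log2)/2>1/7$,
$$P\left(\lambda_{min}(\mathbf A^T\mathbf A)\le\frac{\sigma N}2\right)\le p\exp\left(-\frac{\sigma N}{7p\alpha^2}\right)<\frac\varepsilon2.$$
Conditionally on any $\mathbf A$ outside this event, Lemma 3.2 applies with $\mu_1=\sigma/2$. It bounds the conditional outage probability by $2p\exp(-\sigma Nr^2/(4R^2))<\varepsilon/2$. Adding the two bounds proves (2). □

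## 5. TIGHTNESS RESULTS

We return to fixed matrices and test the thresholds on a model whose outage probability can be computed exactly. Nothing in this section is needed for Theorem 3.1.

Let $m<2p$ be the least power of two with $m\ge p$, and let $N$ be a positive multiple of $m$. Take $p$ columns of a Hadamard matrix of order $m$, stack $N/m$ copies of them, and multiply by $\sqrt{\mu_1}$. The resulting matrix has entries of modulus $\sqrt{\mu_1}\le\alpha$ and satisfies $\mathbf A^T\mathbf A=\mu_1N\mathbf I$. With independent $\mathcal N(0,R^2)$ noise, A1–A5 hold. The coordinates of the error are then independent $\mathcal N(0,R^2/(\mu_1N))$ variables, so
$$P\left(\|\hat\theta^N-\theta_0\|_\infty>r\right)=1-\big(1-q(N/n_0)\big)^p. \tag{9}$$

### 5.1. The corrected threshold

**Proposition 5.1.** *If $0<\varepsilon\le1/2$, every valid threshold $M$ satisfies*
$$M\ge n_0\left(L-\tfrac12\log L-2\right)-2p.$$
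*In particular, as $\varepsilon\to0$ with the other parameters fixed, the ratio of the least valid threshold to $N_*$ tends to one.*

*Proof.* Put $T=n_0(L-\frac12\log L-2)$. If $T<m$, the inequality is trivial. Otherwise let $N$ be the largest multiple of $m$ not exceeding $T$, and put $x=N/n_0$. Since $L\ge\log4>1$, we have $x+1\le L$, and (8) gives
$$q(x)\ge\frac{e^2}{\sqrt\pi}\,e^{-L}>4e^{-L}=\frac{2\varepsilon}{p}.$$
By (9), the outage probability exceeds $1-e^{-2\varepsilon}$, which is greater than $\varepsilon$ on $(0,1/2]$. Hence $M\ge N>T-2p$. The last assertion follows from this bound and Theorem 3.1(a). □

Consequently, no change of constants can rescue a threshold of order $\sqrt{\log(1/\varepsilon)}$.

### 5.2. The published threshold

**Theorem 5.2.** *Fix all parameters except $r$. Let $(M,K)$ be either $(N_{KL},\kappa)$ or $(\tilde N_{KL},\kappa\sqrt{2L})$, and put $\varepsilon_0=1-(1-q(K))^p$.*

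*(a) If $L\le K$, then $M$ is valid for every $r>0$.*

*(b) If $\varepsilon<\varepsilon_0$, then $M$ is invalid for all sufficiently small $r$.*

*(c) If $\varepsilon>\varepsilon_0$, then $M$ is valid for all sufficiently small $r$.*

*Proof.* We first show that
$$M\ge Kn_0\ \text{ for all }r,\qquad M/n_0\to K\ \text{ as }r\to0. \tag{10}$$
For each fixed $s\in(0,\frac1{2c})$, (3) gives $\limsup_{r\to0}N_2/n_0\le\beta(s)/(\mu_1R^2s)$. The right side tends to $\kappa$ as $s\to0$. Together with (7), this shows that $N_2/n_0\to\kappa$. Also $N_1/n_0=\kappa/2$ and $N_3/n_0\to0$, which proves (10) for $N_{KL}$.

For $\tilde N_{KL}$, put $h=\mu_1^2r^2/2$. Then
$$hs-\gamma(s)\le hs-\frac{c^2s^2}2\le\frac{h^2}{2c^2}.$$
For small $r$ the choice $s=h/c^2$ is admissible and makes the left side $h^2/(2c^2)-O(h^4)$. Thus $\tilde N_3\ge\sqrt{2L}\,c/h=\kappa\sqrt{2L}\,n_0$, and the ratio of the two sides tends to one as $r\to0$. Since $2L>1$, (10) follows in this case too.

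(a) By (10), $M\ge N_*$, so Theorem 3.1(a) applies.

(b) Let $N$ be the least multiple of $m$ exceeding $M$. As $r\to0$ we have $n_0\to\infty$, and so $N/n_0\to K$. The outage probability (9) then tends to $\varepsilon_0>\varepsilon$.

(c) Suppose not. Then there is a sequence of models satisfying A1–A5, with $r\to0$, $N>M$ and outage probability at least $\varepsilon$. By (10), $N\to\infty$. Write
$$\mathbf Y=\frac{\sqrt{\mu_1N}}{R}\,(\hat\theta^N-\theta_0)=\sum_{n=1}^N\mathbf y_n\frac{v_n}R,\qquad \mathbf y_n=\sqrt{\mu_1N}\,(\mathbf A^T\mathbf A)^{-1}\mathbf a_n.$$
Assumptions A3 and A4 give $\|\mathbf y_n\|_2\le\sqrt{p\kappa/N}$ and $\sum_n\mathbf y_n\mathbf y_n^T\preceq\mathbf I$. Expanding A5 at $t=0$ gives $E(v_n^2)\le R^2$, and A5 also gives $E|v_n/R|^3\le6E(e^{|v_n|/R})\le12\sqrt e$.

Thus $\operatorname{Cov}(\mathbf Y)\preceq\mathbf I$, and the third absolute moments of the independent centered summands add up to $O(N^{-1/2})$. Pass to a subsequence along which the covariance converges to some $\Sigma\preceq\mathbf I$. By Lyapunov's central limit theorem, $\mathbf Y$ converges in law to $\mathbf G\sim\mathcal N(0,\Sigma)$.

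An outage implies $\|\mathbf Y\|_\infty>\sqrt{2N/n_0}>\sqrt{2K}$. Since $\|\mathbf G\|_\infty$ has no atom at $\sqrt{2K}$, it follows that
$$\varepsilon\le P\left(\|\mathbf G\|_\infty>\sqrt{2K}\right).$$
Šidák's inequality [10] states that $P(\|\mathbf G\|_\infty\le z)\ge\prod_iP(|G_i|\le z)$ for every centered Gaussian vector and every $z>0$. Each $G_i$ has variance at most one, so $\varepsilon\le1-(1-q(K))^p=\varepsilon_0$. This is a contradiction. □

For $N_{KL}$ with $p=\kappa=1$, which includes the sample mean, $\varepsilon_0=q(1)\approx0.157$. For small $r$ the published threshold therefore fails at ordinary levels such as $\varepsilon=0.05$. With the factor $s$ restored, part (a) extends the range in which it holds for every $r$ from $L\le\kappa$ to $L\le2\kappa^2$.

## 6. CONCLUSION

The main theorem of [1] does not hold as stated, and its rate $\sqrt{\log(1/\varepsilon)}$ cannot be attained under A1–A5. Under those assumptions, $N>\frac{2R^2}{\mu_1r^2}\log\frac{2p}{\varepsilon}$ samples suffice, and this is asymptotically optimal as $\varepsilon\to0$. The proof is the standard one: a matrix identity, Markov's inequality and a union bound. The published threshold remains valid for every $r$ when $\log(2p/\varepsilon)\le\alpha^2/\mu_1$. For small $r$, Theorem 5.2 decides its validity in every case except $\varepsilon=\varepsilon_0$.
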